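# Minimax estimation of conditional quantiles over convex classes under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional quantile function is estimated from an arbitrary fixed design. It belongs to a bounded symmetric convex class, and the conditional densities are only bounded away from zero and infinity. The responses may be weakly dependent, in the sense that Hoeffding's inequality holds with an enlarged constant. For every seminorm loss in which the class is totally bounded, the minimax risk is shown to equal a geometric modulus up to a factor $n^{o(1)}$. To the same accuracy, a plug-in estimator is minimax for every bounded linear functional. For polynomially many quadratic constraints and a Euclidean loss, the risk is given to that accuracy by a semidefinite program. The upper bounds cover independent responses, while the lower bounds use dependence.

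*Keywords and phrases:* Quantile regression; fixed design; minimax risk; modulus of continuity; linear functional; weak dependence.

## 1 Introduction

We study a regression model with nonrandom design points $x_1,\dots,x_n$, in which the $\theta$-quantile of the response $Y_i$ equals $Q(x_i)$. Kukush *et al.* (2005) analyse a local polynomial version of the Koenker and Bassett (1978) estimator in this model, for independent responses. Their consistency argument asks little of the design, and near the quantile it only requires the conditional density to stay between two positive constants. This raises the question of how accurately $Q$ can be estimated under such an assumption, for a given design, class of functions and loss.

For the conditional mean with Gaussian errors there is a classical answer. The minimax risk for a linear functional over any convex class is, up to a constant, a modulus of continuity, see Ibragimov and Hasminskii (1984) and Donoho (1994). Donoho and Liu (1991) and Juditsky and Nemirovski (2009) extend this to other models, under convexity assumptions that quantile restrictions do not satisfy. For quantiles, rates are known for particular losses. Pointwise estimation is treated in Chaudhuri (1991) and Fan *et al.* (1994), and integrated loss in Zhao and Yang (2023). Chaudhuri *et al.* (1997) estimate average derivatives at the rate $n^{-1/2}$ from independent data with smooth densities.

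We obtain a counterpart of the Gaussian theory for quantiles. It holds for every design, every bounded symmetric convex class and every seminorm loss in which the class is totally bounded, and it determines the risk up to a factor $n^{o(1)}$. Independence is replaced by Hoeffding's inequality with a constant larger than the classical one, by an arbitrarily small fixed amount. The conclusion differs from the Gaussian one in that errors do not cancel in linear functionals. For example, in an orthogonal two-level design with $p\ge2$ regressors, a single coefficient has minimax risk $n^{o(1)}\sqrt{p/n}$. The lower bounds are not claimed for the submodel of independent responses.

Several tools come from other subjects. The stability of a posterior sample under a change of one observation is known from differential privacy (Dimitrakakis *et al.*, 2014). Decompositions of a measure into concentrated parts at a small cost in information appear in Austin (2018) and Eldan (2020). Ours uses the optimality condition for mixture likelihoods of Lindsay (1983). We also use the information bound of Russo and Zou (2016) and the exponential scaling device of Andoni (2017). The semidefinite program is modelled on the S-procedure of robust control (Megretski and Treil, 1993). Semidefinite characterizations of Gaussian risks are given in Juditsky and Nemirovski (2018).

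Section 2 contains the conditions and the main results. The proofs are collected in Section 3, and Section 4 lists what remains open.

## 2 Minimax risk and its characterization

### 2.1 The model

Fix $\theta\in(0,1)$ and $n\ge16$. The points $x_1,\dots,x_n$ belong to an arbitrary set and may coincide. We observe $Y_1,\dots,Y_n$ with
$$P(Y_i\le Q(x_i))=\theta,\qquad i=1,\dots,n. \tag{1}$$

In vector expressions a function $g$ stands for $(g(x_1),\dots,g(x_n))$. Absolute values and inequalities of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. A random vector $V$ is *$\tau$-sub-Gaussian* if $E\exp\langle u,V\rangle\le\exp(\tau^2\|u\|^2/2)$ for all $u$. Such a vector is centered.

**Condition (i).** *$Q\in K$, where $K$ is a known convex set of functions, $K=-K$, and $|g(x_i)|\le1$ for all $g\in K$ and all $i$.*

We fix constants $0<C_1<C_2$ with $3C_1\le\min(\theta,1-\theta)$.

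**Condition (ii).** *For each $i$, the conditional law of $Y_i$ given $(Y_j)_{j\ne i}$ has on $[-1,1]$ a density between $C_1$ and $C_2$, and gives mass at least $C_1$ to each of $(-\infty,-1)$ and $(1,\infty)$.*

For independent responses, the density bound is that of Kukush *et al.* (2005), imposed on the range of the class. Neither continuity of the densities nor moments are required. Next we fix $\tau>1/2$.

**Condition (iii).** *For all measurable $\varphi_i:\mathbb R\to[0,1]$, the vector $(\varphi_i(Y_i)-E\varphi_i(Y_i))_{i\le n}$ is $\tau$-sub-Gaussian.*

Independent responses satisfy this with $\tau=1/2$, by Hoeffding's lemma. Uniformly mixing sequences with summable coefficients satisfy it with a larger $\tau$, see Rio (2000).

**Condition (iv).** *The loss $\ell$ is a seminorm on the linear span of $K$, and $K$ is totally bounded in it.*

This includes $\ell=|L|$ for any linear functional $L$ bounded on $K$, such as a value, a derivative or an integral. The minimax risk is
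$$R(\ell):=\inf_{\hat Q}\sup_{(Q,P)}E_P\,\ell(\hat Q-Q),$$
where $\hat Q$ takes values in the span of $K$, and $(Q,P)$ satisfies (1) and (i) to (iii).

Hereafter $C$ denotes constants that depend only on $\theta,C_1,C_2,\tau$ and, where it appears, on a fixed $\varepsilon$. They never depend on $n$, the design, $K$ or $\ell$. Put
$$\rho_n:=\exp\{C(\log n)^{2/3}(\log\log n)^{1/3}\}=n^{o(1)},$$
with $C$ changing from line to line. We write $A\approx B$ if $\rho_n^{-1}B\le A\le\rho_nB$.

### 2.2 Arbitrary losses

Let $0\le\varepsilon<1$. A random element $g$ of $K$ with finitely many values is called *$\varepsilon$-admissible* if there is a $1$-sub-Gaussian vector $V$ such that
$$|V_i-g(x_i)|\le\varepsilon|g(x_i)|\quad\text{a.s.},\qquad i=1,\dots,n. \tag{2}$$
Thus $g$ looks like noise once its coordinates are multiplied by suitable random factors between $1-\varepsilon$ and $1+\varepsilon$. These factors play the part of the unknown densities. Define
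$$\omega_\varepsilon(\ell):=\sup\{E\ell(g):\ g\text{ is }\varepsilon\text{-admissible}\}.$$

For a linear functional $L$ and $\varepsilon=0$ this is the Gaussian modulus,
$$\omega_0(|L|)=\sup\Big\{L(g):\ g\in K,\ \sum_i g(x_i)^2\le1\Big\}.$$
To see this, attach a random sign to a fixed $g$ for one inequality, and pass from a random $g$ to $E[g\operatorname{sign}L(g)]$ for the other.

**Theorem 1.** *Assume the conditions (i) to (iv). Then for each fixed $\varepsilon\in(0,1)$,*
$$R(\ell)\approx\omega_\varepsilon(\ell).$$

The lower bound uses two kinds of laws. Under the first, the responses are independent, and their densities on $[-1,1]$ are as close to a constant as we wish. Under the second, they are identically distributed, have a constant density on $[-1,1]$, and satisfy (ii) and (iii).

The next statement shows that Theorem 1 would be false with a power of $\log n$ in place of $\rho_n$.

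**Proposition 1.** *There is an absolute $c>0$ such that, for infinitely many $n$, some design, class and linear functional satisfy (i), (iv) and $\omega_{1/2}(|L|)\ge\exp(c\sqrt{\log n})\,\omega_{1/5}(|L|)>0$.*

### 2.3 Linear functionals

Let $L$ be linear and bounded on $K$. For $w\in\mathbb R^n$ put
$$b(w):=\sup_{g\in K}\Big|L(g)-\sum_i w_ig(x_i)\Big|,\qquad \ell_w(g):=\sum_i|w_i|\,|g(x_i)|.$$
The error of the plug-in estimator $\sum w_i\hat Q(x_i)$ is at most $b(w)+\ell_w(\hat Q-Q)$. This bound ignores all cancellation between the terms, and yet it cannot be substantially improved.

**Theorem 2.** *Assume the conditions (i) to (iii). Then*
$$R(|L|)\le\inf_w\{b(w)+R(\ell_w)\}\le\rho_nR(|L|).$$

In Gaussian mean regression the corresponding formula is $\inf_w\{b(w)+\|w\|\}$.

**Corollary 1.** *Assume (i) to (iii). Let $K$ contain the constant $1$, and let its set of design vectors be invariant under a transitive group of permutations of $\{1,\dots,n\}$. Put $L(g):=n^{-1}\sum g(x_i)$ and $\bar\ell(g):=n^{-1}\sum|g(x_i)|$. Then $R(|L|)\approx R(\bar\ell)$.*

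So in such a class the average of $Q$ is as hard to estimate as the whole function.

For example, let the design be $\{-1,1\}^k$, $n=2^k$, and let $K$ be the symmetric convex hull of the $n$ characters $\chi$. If (2) holds with $\varepsilon=1/2$, then
$$E\|g\|^2\le2E\langle g,V\rangle\le2E\max_\chi|\langle\chi,V\rangle|\le2\sqrt{2n\log2n}.$$
On the other hand, the average of $\lceil\sqrt n\rceil$ distinct characters with independent random signs is $0$-admissible. Hence the intercept has minimax risk $n^{-1/4+o(1)}$.

### 2.4 Quadratic constraints

Let $z(x)$ be a finite vector of linearly independent functions, and
$$K=\{z(\cdot)^\top\beta:\ \beta^\top S_k\beta\le1,\ k=1,\dots,m\},\qquad \ell(z^\top\beta)=\|M\beta\|. \tag{3}$$
Here $M$ is a matrix, $m\ge n$, the $S_k$ are positive semidefinite, and $S_i=z(x_i)z(x_i)^\top$ for $i\le n$. This covers linear models with any design matrix, and series models with any number of quadratic roughness constraints.

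Let $v^2$ be the supremum of $E\|M\beta\|^2$ over centered random vectors $(\beta,t)$, $t\in\mathbb R^n$, such that for all $k$ and $i$
$$E\beta^\top S_k\beta\le1,\qquad Ett^\top\preceq I,\qquad E(z(x_i)^\top\beta-t_i)^2\le\tfrac14E(z(x_i)^\top\beta)^2. \tag{4}$$
This is a semidefinite program in the covariance matrix of $(\beta,t)$.

**Theorem 3.** *Assume the conditions (i) to (iv) and (3). Then $\rho_m^{-1}v\le R(\ell)\le\rho_mv$.*

For example, let the design matrix have entries $\pm1$ and $p\ge2$ orthogonal columns. Let $m=n$ and $\ell=|\beta_1|$. Projecting $t$ on the column space, we get from (4) that $nE\|\beta\|^2\le4p$.

Conversely, take $\beta_2,\dots,\beta_p$ with variance $1/(2n)$ and $\beta_1$ with variance $(p-1)/(6n)$, all independent. Let $t$ be the contribution of $\beta_2,\dots,\beta_p$ to the design vector. Then (4) holds. Thus $(p-1)/(6n)\le v^2\le4p/n$, and $R(\ell)\approx\sqrt{p/n}$.

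## 3 Proofs

The $\tau$-sub-Gaussian property is preserved by mixtures, by conditional expectations, and by multiplying coordinates by constants from $[-1,1]$. It is also preserved by $V\mapsto\zeta I(A)V$, where $A$ is any event and $\zeta$ denotes, here and below, an independent random sign. Sub-Gaussian constants add under sums. If $\|V\|\le c$, then $V-EV$ is $c$-sub-Gaussian.

In (2) we may replace $V$ by $E(V|g)$. We write $I(X;U)$ for mutual information. The Donsker–Varadhan inequality, applied given each value of $U$, shows that for a $1$-sub-Gaussian $V$
$$E\|E(V|U)\|^2\le2I(V;U). \tag{5}$$

**Lemma 1.** *Let $r:=\max(C_2,1)/C_1$ and $\varepsilon_*:=(r^6-1)/(r^6+1)$. Then $R(\ell)\le8\tau\,\omega_{\varepsilon_*}(\ell)$.*

*Proof.* Replace $Y_i$ by $2\operatorname{sign}Y_i$ whenever $|Y_i|>1$. This preserves (1), (ii) and (iii). Let $\mu$ be Lebesgue measure on $[-1,1]$ plus unit masses at $\pm2$. Condition (ii) is inherited by subvectors, so by induction $P$ has a density with respect to $\mu^n$. As a function of any one coordinate, this density varies by a factor of at most $r$.

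Consider randomized estimators with values in a finite $\gamma$-net of $K$. They form a convex weak* compact set on which each risk is affine and continuous. By the minimax theorem of Sion (1958), their minimax risk is the supremum of the Bayes risks over finitely supported priors on $(Q,P)$. Randomization can be removed by taking the mean, and $\gamma$ is arbitrary. It therefore suffices to bound the Bayes risk of some $K$-valued randomized estimator for each such prior.

Let the prior give weight $\pi_b$ to $(Q_b,p_b)$, where $p_b$ is the density. Let $B$ be the true index, and let $B'$ be drawn from the posterior. The joint density of $(B,B',Y)$ is
$$\pi_b\pi_{b'}\,p_b(y)p_{b'}(y)\Big/\sum_a\pi_ap_a(y).$$
It varies by a factor of at most $r^3$ in each $y_i$, and $\mu$ has mass $4$. So the density of $Y_i$ given $(B,B')$ lies between $r^{-3}/4$ and $r^3/4$.

Put $g:=(Q_{B'}-Q_B)/2\in K$ and
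$$V_i:=E\big[I(Y_i\le Q_{B'}(x_i))-I(Y_i\le Q_B(x_i))\,\big|\,B,B'\big].$$
Then $V_i=D_ig(x_i)$ with $D_i\in[r^{-3}/2,r^3/2]$. The pairs $(B,Y)$ and $(B',Y)$ have the same law, so $V$ is $2\tau$-sub-Gaussian by (1) and (iii). Divide $V$ by the midpoint of the interval for $D_i$, which is at least $1/2$. This shows that $g/(4\tau)$ is $\varepsilon_*$-admissible. Hence $E\ell(Q_{B'}-Q_B)\le8\tau\omega_{\varepsilon_*}(\ell)$. $\square$

We call a bounded random vector $t$ *$F$-regular* if $|t+a|-E|t+a|$ is $F$-sub-Gaussian for every $a\in\mathbb R^n$. Conditioning on one summand shows that regularity constants add under independent sums.

For a Lipschitz function $\psi$ on $\mathbb R$, let $[\psi]$ be $\sup|\psi'|$ plus the total variation of $\psi'$. On a bounded interval, $\psi(y)=\text{const}+\int|y+a|\,\nu(da)$ for a signed measure $\nu$ of total variation at most $[\psi]$. By Jensen's inequality, if $t$ is $F$-regular and all $[\psi_i]\le1$, then
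$$(\psi_i(t_i)-E\psi_i(t_i))_{i\le n}\ \text{ is $F$-sub-Gaussian}. \tag{6}$$

**Lemma 2.** *Let $X\in[-1,1]^n$ take finitely many values, and let $F\ge1$. There is a variable $U$ with finitely many values, generated from $X$ by a Markov kernel, such that $I(X;U)\le E\|X\|^2/F^2$ and, given each value of $U$, the vector $X$ is $2F\log n$-regular.*

*Proof.* Let $\Phi(x):=((e^{\mathrm i\xi x_j}-1)/\xi)_{j\le n}$, viewed as an element of the real Hilbert space $L^2([1/n,n],d\xi/\xi;\mathbb C^n)$. Then $\|\Phi(x)\|^2\le2\|x\|^2\log n$. Put $Z:=\Phi(X)$, $\sigma^2:=F^2\log n$ and $k(z,y):=\exp(-\|z-y\|^2/2\sigma^2)$.

Maximize $E\log p(Z)$, where $p(z):=\int k(z,y)\nu(dy)$, over probability measures $\nu$ on the convex hull of the values of $Z$. By compactness and Carathéodory's theorem there is a maximizer with finite support. Differentiating towards a point mass gives
$$E\,[k(Z,y)/p(Z)]\le1, \tag{7}$$
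with equality at the atoms of $\nu$. Projection on the convex hull increases $k(Z,y)$, so (7) holds for every $y$.

Define $P(U=y|X):=\nu\{y\}k(Z,y)/p(Z)$. Then $U$ has law $\nu$, and conditioning on $U=y$ multiplies the law of $Z$ by $k(\cdot,y)/p$. Inequality (7) at the point $y+\sigma^2u$ reads
$$E(\exp\langle u,Z-y\rangle\,|\,U=y)\le\exp(\sigma^2\|u\|^2/2). \tag{8}$$
Moreover,
$$I(X;U)=E\log\frac{k(Z,U)}{p(Z)}\le-E\log p(Z)\le-E\log k(Z,EZ)\le E\|X\|^2/F^2.$$

To check regularity it suffices to take $|a_j|\le1$, since a larger shift only adds a constant. We have
$$|X_j+a_j|=\frac2\pi\int_0^\infty\frac{1-\cos\xi(X_j+a_j)}{\xi^2}\,d\xi.$$
Restricting the integral to $[1/n,n]$ changes it by at most $3/n$. After this restriction, $\sum u_j|X_j+a_j|$ becomes an affine function of $Z$ whose linear part has norm at most $\|u\|\sqrt{2\log n}$. By (8), the regularity constant is at most $\sigma\sqrt{2\log n}+3/\sqrt n\le2F\log n$. $\square$

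We now define sets $\mathcal D_j$ of nonnegative vectors, starting from $\mathcal D_0:=\{0\}$. A *pair of order $j$* is a symmetric random element $(a,t)$ of $K\times\mathbb R^n$, with finitely many values, such that
$$t\text{ is $1$-regular},\qquad|a-t|\in\mathcal D_{j-1}\ \text{ a.s.}$$
The set $\mathcal D_j$ consists of the nonnegative vectors that are bounded by a convex combination of the vectors $E|t|$ of such pairs. These sets are convex, increase with $j$, and are closed under decreasing coordinates. Put
$$J:=\lceil(\log n/\log\log n)^{1/3}\rceil.$$

**Lemma 3.** *There is $\Lambda=C\log^2n\ge1$ such that for $1\le j\le J$ and $\delta\in\mathcal D_j$, some pair $(a,t)$ of order $j$ and some numbers $b_i>0$ satisfy*
$$\delta_i\le\Lambda E|t_i|,\qquad b_iE|t_i|\le\Lambda E\min(t_i^2,b_i^2),\qquad i=1,\dots,n.$$

*Proof.* Let $M_i:=\sup_K|g(x_i)|$. By induction, $|t_i|\le jM_i$ for every pair of order $j$, so coordinates with $M_i=0$ may be ignored. For $g\in K$, the element $(\zeta g,\zeta g)/\sqrt n$ is a pair of order $1$. Hence $(M_i/2n^{3/2})_{i\le n}\in\mathcal D_1$. Averaging $\delta$ with this vector costs a factor $2$, so we may assume $\delta_i\ge M_i/4n^{3/2}$.

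By Carathéodory's theorem, $\delta\le\sum_{k=1}^{n+1}p_kE|t^k|$ for a probability vector $p$ and independent pairs $(a^k,t^k)$ of order $j$. Let $\xi_k$ be independent standard exponential variables and $\lambda_k:=p_k/\xi_k$. For each $i$,
$$P\Big(\max_k\lambda_kE|t_i^k|<\delta_i/\log4n\Big)\le1/(4n).$$
All $\xi_k$ exceed $1/(8n+8)$ with probability at least $7/8$. Truncating there and using Markov's inequality, we get $\sum\lambda_k\le2+2\log(8n+8)$ with probability at least $3/8$.

So we can fix $\lambda$ such that this bound holds and $\max_k\lambda_kE|t_i^k|\ge\delta_i/\log 4n$ for all $i$. Then $(a,t):=\sum\lambda_k(a^k,t^k)/\sum\lambda_k$ is a pair of order $j$, and Jensen's inequality gives $\delta\le C\log^2n\,E|t|$.

Let $b_i$ maximize $bP(|t_i|\ge b)$. Since $\operatorname{ess\,sup}|t_i|\le n^CE|t_i|$,
$$\tfrac12E|t_i|\le\int_{E|t_i|/2}^{\infty}P(|t_i|\ge b)\,db\le C\log n\cdot b_iP(|t_i|\ge b_i).$$
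This implies the second inequality. $\square$

Let $W(\ell)$ be the supremum of $E\ell(g)$ over random elements $(g,s)$ of $K\times\mathbb R^n$, with finitely many values, such that
$$s\text{ is $1$-sub-Gaussian},\qquad|g-s|\in\mathcal D_J\ \text{ a.s.} \tag{9}$$
Taking $(\zeta g,\zeta g)/\sqrt n$ for a fixed $g$ shows that $\sup_K\ell\le\sqrt n\,W(\ell)$.

**Lemma 4.** *Fix $\varepsilon\in(0,1)$, and let $g$ be $\varepsilon$-admissible. Then $E\ell(g)\le\rho_nW(\ell)$. Moreover $E|g|\le\rho_n\delta+e$ for some $\delta\in\mathcal D_J$ and some $e$ with $\|e\|\le1$.*

*Proof.* We split the argument into three parts.

*1. A chain of coarser descriptions of $g$*

Put $\kappa:=1/(1-\varepsilon)$, $F:=\sqrt2\,\kappa n^{1/J}$ and $U_0:=g$. Given $U_j$, define
$$a^j:=E(g|U_j),\qquad d^j:=E(|g-a^j|\,|\,U_j),\qquad y^j_i:=\operatorname{sign}(a^j_i)\,(|a_i^j|-\kappa d_i^j)^+.$$
Generate $U_{j+1}$ from $y^j$ by Lemma 2, with fresh randomness. Then $(U_j)$ is a Markov chain, and $E(a^j|U_{j+1})=a^{j+1}$.

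By (2), $|E(V|U_j)-a^j|\le\varepsilon(|a^j|+d^j)$. Therefore $|y^j|\le\kappa|E(V|U_j)|$. From (5) and the data processing inequality,
$$E\|y^{j+1}\|^2\le2\kappa^2I(V;U_{j+1})\le2\kappa^2I(y^j;U_{j+1})\le n^{-2/J}E\|y^j\|^2.$$
Since $\|y^0\|^2\le n$, we obtain
$$E\|y^J\|^2\le1/n. \tag{10}$$

*2. The conditional spreads*

Let $A_j:=(5\kappa)^j\,2F\log n$. We show by induction that $d^j\in A_j\mathcal D_j$ a.s. This holds for $j=0$, since $d^0=0$. Assume it for $j$. Then $e^j:=a^j-y^j$ satisfies $|e^j|\le\kappa d^j\in\kappa A_j\mathcal D_j$.

Condition on a value of $U_{j+1}$, and let $(\tilde a^j,\tilde y^j)$ be a conditionally independent copy of $(a^j,y^j)$. By Lemma 2,
$$(a^j-\tilde a^j,\ y^j-\tilde y^j)/(2\kappa A_j)$$
is a pair of order $j+1$. Hence $E(|a^j-\tilde a^j|\,|\,U_{j+1})\in4\kappa A_j\mathcal D_{j+1}$, and
$$d^{j+1}\le E(d^j|U_{j+1})+E(|a^j-\tilde a^j|\,|\,U_{j+1})\in A_{j+1}\mathcal D_{j+1}.$$

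*3. End of the proof*

We have $E|g|\le(1+\kappa)Ed^J+E|y^J|$. Together with (10), this gives the second assertion.

For the first, the decomposition $g=\sum_{j<J}(a^j-a^{j+1})+a^J$ yields $g=s+y^J+h$, where
$$s:=\sum_{j<J}\big(y^j-E(y^j|U_{j+1})\big),\qquad h:=\sum_{j<J}\big(e^j-E(e^j|U_{j+1})\big)+e^J.$$
By (6), $s$ is $JA_0$-sub-Gaussian. By part 2, $|h|\in A_{J+1}\mathcal D_J$.

Let $A:=\{\|y^J\|\le1\}$. Then $\zeta I(A)\,(g,\,s+y^J)/A_{J+1}$ satisfies (9), and $P(A^c)\le1/n$ by (10). Therefore
$$E\ell(g)\le A_{J+1}W(\ell)+n^{-1}\sup_K\ell\le(A_{J+1}+1)W(\ell).$$
Finally $A_{J+1}\le\rho_n$ by the choice of $J$. $\square$

**Lemma 5.** *For each fixed $\varepsilon\in(0,1)$, $W(\ell)\le\rho_n\min\{R(\ell),\omega_\varepsilon(\ell)\}$.*

*Proof.* Let $(g,s)$ satisfy (9). We choose small constants $\eta_0\in(0,\varepsilon]$ and $c_1\in(0,1/2]$ later, and put
$$\eta_j:=\eta_0(7\Lambda)^{-j},\qquad c_{j+1}:=c_j\eta_j/(2\Lambda).$$
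Then $\sum_j c_j\le2c_1$ and $1/c_{J+1}\le\exp(CJ^2\log\log n)\le\rho_n$.

*1. The construction*

For $j=J,\dots,0$ we construct a random $q^j\in K$ and random piecewise linear functions $G^j_1,\dots,G^j_n$ on $\mathbb R$ such that
$$[G_i^j-\mathrm{id}]\le\eta_j,\qquad\big(|G_i^j(q^j(x_i))|\big)_{i\le n}\in2c_{j+1}\mathcal D_j. \tag{11}$$
We start from $q^J:=c_{J+1}g$ and $G^J_i(y):=y-c_{J+1}s_i$.

Suppose stage $j\ge1$ is constructed, and condition on everything drawn so far. Write $G_i:=G_i^j$ and $q_i:=q^j(x_i)$. Let $2c_{j+1}\delta$ be the vector in (11), and draw the pair $(a,t)$ that Lemma 3 provides for $\delta$. Put $z:=c_jt$ and $h_i:=c_jb_i$. Let $T_i$ be truncation to $[-h_i,h_i]$, and set
$$m_i:=EG_i(q_i+z_i),\qquad k_i:=m_i/ET_i(z_i)^2,$$
with $0/0:=0$.

Since $Ez_i=0$, we have $|m_i|\le|G_i(q_i)|+\eta_jE|z_i|\le2\eta_jE|z_i|$. By Lemma 3,
$$|k_i|h_i\le2\Lambda\eta_j\le1. \tag{12}$$
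Define $q^{j-1}:=q^j+c_ja$ and
$$G_i^{j-1}(y):=G_i(y)-G_i(q_i+z_i)+k_iT_i(z_i)\{T_i(z_i)-T_i(y-q_i)\}. \tag{13}$$

By symmetry $ET_i(z_i)=0$, so $EG_i^{j-1}(y)=G_i(y)$ for all $y$. Since $[T_i]=3$, (12) gives $[G_i^{j-1}-\mathrm{id}]\le7\Lambda\eta_j=\eta_{j-1}$. Also $G_i^{j-1}(q_i+z_i)=0$, whence
$$|G_i^{j-1}(q^{j-1}(x_i))|\le2c_j|a(x_i)-t_i|.$$
Thus (11) holds for $j-1$.

At the end, $q^0\in2c_1K$ takes finitely many values, $G_i^0(q^0(x_i))=0$, and the slopes of $G_i^0$ lie in $[1-\eta_0,1+\eta_0]$. As $E(q^0|g)=c_{J+1}g$,
$$E\ell(q^0)\ge c_{J+1}E\ell(g). \tag{14}$$

*2. Concentration*

For measurable $\varphi_i:\mathbb R\to[0,1]$, consider the linear functionals
$$N_i(H):=\varphi_i(-2)H(-1)+\int_{-1}^1\varphi_iH'\,dy-\varphi_i(2)H(1).$$
We have $|N_i(1)|\le1$ and $|N_i(T_i(\cdot-q_i))|\le4h_i$.

By (13), $N_i(G_i^{j-1})-N_i(G_i^j)$ is a centered function $\psi_i(z_i)$. Since $[G_i]\le2$ and $[T_i^2]\le10h_i$, (12) gives $[\psi_i]\le24$. By (6), the vector of these increments is $24c_j$-sub-Gaussian. Summing over $j$ and adding the initial term, we find that
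$$\big(N_i(G_i^0)-N_i(\mathrm{id})\big)_{i\le n}\ \text{ is $48c_1$-sub-Gaussian}. \tag{15}$$

For $\varphi_i(y)=I(y\le0)$ we have $N_i(H)=H(0)$. So if $48c_1\le1$, the vector $V_i:=-G^0_i(0)$ is $1$-sub-Gaussian. It satisfies $|V-q^0|\le\eta_0|q^0|$. Hence $E\ell(q^0)\le\omega_\varepsilon(\ell)$.

*3. The two hypotheses*

Fix $f_0$ strictly between $C_1$ and $\min(C_2,2C_1)$. Given $(q^0,G^0)$, let the $Y_i$ be independent, with distribution functions $\theta+f_0G_i^0(y)$ on $[-1,1]$ and the remaining masses at $\pm2$. For small $\eta_0$ and $c_1$, each of these product laws satisfies (1) and (i) to (iii) with $Q=q^0$.

Let $\bar P$ be their mixture. Its marginal distribution functions equal $\theta+f_0y$ on $[-1,1]$, so it satisfies (1) with $Q=0$. It satisfies (ii), because the conditional law of $Y_i$ given the other responses is a mixture of laws obeying the required bounds.

Given $(q^0,G^0)$, the mean of $\varphi_i(Y_i)$ is a constant plus $f_0N_i(G^0_i)$. By Hoeffding's lemma and (15), $\bar P$ satisfies (iii) with the constant $1/2+48f_0c_1$. This is at most $\tau$ for small $c_1$.

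Thus the same data can be described by $Q=q^0$ and by $Q=0$. For every estimator,
$$E\ell(q^0)\le E\ell(\hat Q-q^0)+E_{\bar P}\,\ell(\hat Q),$$
and so $E\ell(q^0)\le2R(\ell)$. Together with (14) this proves the lemma. $\square$

**Proof of Theorem 1**

Lemma 1, Lemma 4 for $\varepsilon_*$, and Lemma 5 for $\varepsilon$ give in turn
$$R(\ell)\le8\tau\omega_{\varepsilon_*}(\ell),\qquad\omega_{\varepsilon_*}(\ell)\le\rho_nW(\ell),\qquad W(\ell)\le\rho_n\omega_\varepsilon(\ell).$$
Conversely, $\omega_\varepsilon(\ell)\le\rho_nW(\ell)$ by Lemma 4, and $W(\ell)\le\rho_nR(\ell)$ by Lemma 5. $\square$

**Proof of Proposition 1**

Take a rooted tree of depth $D$ in which each inner node has $4^D$ children. Attach a parameter $\alpha_u\in[-1,1]$ to each node $u$. A node $u$ with parent $u'$ contributes two design points, at which $g$ equals $\alpha_u/2\pm\alpha_{u'}/4$. Let $L(g)$ be the parameter of the root. Then $n\le4^{D^2+1}$.

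Let the $\alpha_u$ be independent random signs, and let $V$ equal $3\alpha_u/8$ at both points of $u$. Then (2) holds with $\varepsilon=1/2$, so $\omega_{1/2}(|L|)=1$.

Now let $g$ be $1/5$-admissible. The difference of the two coordinates of $V$ belonging to $u$ deviates from $\alpha_{u'}/2$ by at most $(|\alpha_u|+|\alpha_{u'}|/2)/5$. The average of these differences over the children of $u'$ has absolute mean at most $\sqrt2\cdot2^{-D}$. If $a_k$ is the largest value of $E|\alpha_u|$ at depth $k$, it follows that
$$a_k\le a_{k+1}/2+4\cdot2^{-D}.$$
Since $a_D\le1$, we get $\omega_{1/5}(|L|)\le9\cdot2^{-D}$. It remains to let $D\to\infty$. $\square$

**Proof of Theorem 2**

The first inequality follows from the plug-in bound. For the second, let $B$ be the set of vectors $y+e$ such that $\|e\|\le1$ and $|y|\le E|g'|$ for some $\varepsilon_*$-admissible $g'$. Mixtures of admissible elements are admissible, so $B$ is convex. It contains $0$ in its interior, and its support function is $\omega_{\varepsilon_*}(\ell_w)+\|w\|$.

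Apply Fenchel duality to the concave function $y\mapsto\sup\{L(g):g\in K,\ g(x_i)=y_i\text{ for all }i\}$. This gives
$$\inf_w\{b(w)+\omega_{\varepsilon_*}(\ell_w)+\|w\|\}=\sup\{L(g):\ g\in K,\ (g(x_i))_{i\le n}\in B\}. \tag{16}$$

By Lemma 4, each $g$ on the right satisfies $|g-s|\le\rho_n\delta$ for some $\delta\in\mathcal D_J$ and some $s$ with $\|s\|\le2$. Then $\zeta(g,s)/(2\rho_n)$ satisfies (9). So (16) is at most $2\rho_nW(|L|)$. Lemma 1 applied to $\ell_w$ and Lemma 5 applied to $|L|$ complete the proof. $\square$

**Proof of Corollary 1**

Clearly $R(|L|)\le R(\bar\ell)$. The modulus $\omega_{1/2}$ is subadditive and positively homogeneous in the loss, and $\omega_{1/2}(\ell_w)$ does not change when $w$ is permuted by the group. Averaging over the group gives
$$\omega_{1/2}(\ell_w)\ge\omega_{1/2}(\bar\ell)\sum|w_i|.$$
The constant function gives $b(w)\ge1-\sum|w_i|$. Since $\omega_{1/2}(\bar\ell)\le1$, we obtain $b(w)+\omega_{1/2}(\ell_w)\ge\omega_{1/2}(\bar\ell)$ for all $w$. Now apply Theorems 1 and 2. $\square$

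**Proof of Theorem 3**

If $g=z^\top\beta$ is $1/2$-admissible, then $(\zeta\beta,\zeta V)$ satisfies (4). So $\omega_{1/2}(\ell)\le v$, and Theorem 1 gives the upper bound.

For the lower bound, let $(\beta,t)$ satisfy (4). We may take it Gaussian. By Lemma 5, it suffices to show that $(E\|M\beta\|^2)^{1/2}\le\rho_mW(\ell)$. We follow the proof of Lemma 4, with linear projections in place of Lemma 2. Write $g:=z^\top\beta$, and let $\mathrm{sd}$ denote the vector of standard deviations at the design points.

*1. The chain*

Put $F:=4n^{1/J}$ and $U_0:=\beta$. Given $U_j$, let $a^j:=E(g|U_j)$ and $d^j:=\mathrm{sd}(g-a^j)$. Set $y_i^j:=a_i^j$ if $\mathrm{sd}(a_i^j)>2d_i^j$, and $y_i^j:=0$ otherwise. Let $U_{j+1}$ be the projection of $y^j$ on the span of those eigenvectors of its covariance matrix whose eigenvalues exceed $F^2$. This span has dimension at most $E\|y^j\|^2/F^2$.

The vector $t^j:=y^j-U_{j+1}$ is independent of $U_{j+1}$ and has covariance at most $F^2I$. It coincides with $a^j-a^{j+1}$ at the retained coordinates and vanishes at the others. Hence
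$$\mathrm{sd}(a^j-a^{j+1}-t^j)\le2d^j. \tag{17}$$

At a retained coordinate, (4) gives
$$\mathrm{sd}\,E(t_i|U_j)\ge\mathrm{sd}(a_i^j)-\tfrac12\big(\mathrm{sd}(a_i^j)+d_i^j\big)\ge\tfrac14\mathrm{sd}(a_i^j).$$
The covariance of $E(t|U_{j+1})$ is at most $I$ and has rank at most $E\|y^j\|^2/F^2$. Therefore $E\|y^{j+1}\|^2\le16E\|y^j\|^2/F^2$, and (10) holds again.

*2. The conditional spreads*

Let $\lambda:=C\sqrt{\log m}$ with $C$ large, and $A_j:=(7\lambda)^j(F+1)$. We show by induction that $d^j\in A_j\mathcal D_j$.

Write $(a^j-a^{j+1},t^j)=(B\xi,T\xi)$, with a standard Gaussian vector $\xi$ and linear maps $B,T$, where $\|T\|\le F$. By (4), (17) and Gaussian concentration, the closed symmetric convex set
$$\mathcal C:=\{u:\ Bu\in\lambda K,\ |Bu-Tu|\le\lambda d^j\}$$
contains $\xi$ with probability at least $0.99$.

Let $\xi'$ be the metric projection of $\xi$ on $\mathcal C$. The projection is $1$-Lipschitz, so $T\xi'$ is $F$-regular by Gaussian concentration. This vector is bounded, and $E|T\xi'|\ge\mathrm{sd}(t^j)/2$ by the Cauchy–Schwarz inequality.

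Round $\xi'$ symmetrically to a finite subset of $\mathcal C$, changing each $(T\xi')_i$ by at most $\min(\mathrm{sd}(t^j_i)/4,\,n^{-1/2})$. The regularity constant grows by at most $1$. Then $(B\xi',T\xi')/(\lambda A_j)$ is a pair of order $j+1$, whence $\mathrm{sd}(t^j)\in4\lambda A_j\mathcal D_{j+1}$. By (17),
$$d^{j+1}\le3d^j+\mathrm{sd}(t^j)\in A_{j+1}\mathcal D_{j+1}.$$

*3. End of the proof*

The vector $s:=\sum_{j<J}t^j+y^J$ is $(JF+1)$-sub-Gaussian. Since $d^j$ increases with $j$, we have $\mathrm{sd}(g-s)\le2(J+1)d^J$. So the event
$$A:=\{g\in\lambda K,\ |g-s|\le\lambda(J+1)d^J\}$$
has probability at least $0.99$.

Conditional expectations of $\zeta I(A)(g,s)/(\lambda(J+1)A_J)$ with respect to finite $\sigma$-fields satisfy (9). Refining the $\sigma$-fields, we obtain
$$E\|M\beta\|I(A)\le\lambda(J+1)A_JW(\ell)\le\rho_mW(\ell).$$
For a Gaussian vector, $E\|M\beta\|^4\le3(E\|M\beta\|^2)^2$. By Hölder's inequality, the left side above is therefore at least $(3^{-1/2}-0.1)(E\|M\beta\|^2)^{1/2}$. Theorem 3 is proved. $\square$

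## 4 Conclusion

Under two-sided density bounds and Hoeffding-type weak dependence, one modulus determines the minimax risk of quantile regression up to a factor $n^{o(1)}$. This holds for every design, bounded symmetric convex class and seminorm loss satisfying (iv). To that accuracy, the best estimator of a linear functional is a plug-in estimator, and the size of the ratio $C_2/C_1>1$ does not matter.

Three questions are not settled here. First, the law $\bar P$ in Lemma 5 is not a product law, so for independent responses we prove only the upper bounds. Second, the estimator of Lemma 1 comes from a minimax theorem, and we give no efficient algorithm for it. Third, the best factor in Theorem 1 lies between $\exp(c\sqrt{\log n})$ and $\rho_n$, and we do not know its order.

## References

[1] Andoni, A., 2017. High frequency moments via max-stability. *Proceedings of ICASSP 2017*, 6364-6368.

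[2] Austin, T., 2018. Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS*, **128**, 1-119.

[3] Chaudhuri, P., 1991. Nonparametric estimates of regression quantiles and their local Bahadur representation. *Annals of Statistics*, **19**, 760-777.

[4] Chaudhuri, P., Doksum, K. and Samarov, A., 1997. On average derivative quantile regression. *Annals of Statistics*, **25**, 715-744.

[5] Dimitrakakis, C., Nelson, B., Mitrokotsa, A. and Rubinstein, B., 2014. Robust and private Bayesian inference. *Algorithmic Learning Theory*, 291-305.

[6] Donoho, D.L., 1994. Statistical estimation and optimal recovery. *Annals of Statistics*, **22**, 238-270.

[7] Donoho, D.L. and Liu, R.C., 1991. Geometrizing rates of convergence, II. *Annals of Statistics*, **19**, 633-667.

[8] Eldan, R., 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, **176**, 737-755.

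[9] Fan, J., Hu, T.-C. and Truong, Y.K., 1994. Robust non-parametric function estimation. *Scandinavian Journal of Statistics*, **21**, 433-446.

[10] Ibragimov, I.A. and Hasminskii, R.Z., 1984. On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory of Probability and its Applications*, **29**, 18-32.

[11] Juditsky, A. and Nemirovski, A., 2009. Nonparametric estimation by convex programming. *Annals of Statistics*, **37**, 2278-2300.

[12] Juditsky, A. and Nemirovski, A., 2018. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, **46**, 1603-1629.

[13] Koenker, R. and Bassett, G., 1978. Regression quantiles. *Econometrica*, **46**, 33-50.

[14] Kukush, A., Beirlant, J. and Goegebeur, Y., 2005. Nonparametric estimation of conditional quantiles. Preprint, K.U.Leuven.

[15] Lindsay, B.G., 1983. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, **11**, 86-94.

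[16] Megretski, A. and Treil, S., 1993. Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control*, **3**, 301-319.

[17] Rio, E., 2000. Inégalités de Hoeffding pour les fonctions lipschitziennes de suites dépendantes. *Comptes Rendus de l'Académie des Sciences, Série I*, **330**, 905-908.

[18] Russo, D. and Zou, J., 2016. Controlling bias in adaptive data analysis using information theory. *Proceedings of AISTATS 2016*, 1232-1240.

[19] Sion, M., 1958. On general minimax theorems. *Pacific Journal of Mathematics*, **8**, 171-176.

[20] Zhao, B. and Yang, Y., 2023. Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399.
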